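# Noise Schedule Design Beyond the Girsanov Bound: A Critical Drift Removes the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A noise schedule consists of a drift coefficient and a diffusion coefficient. The optimal control objective recently proposed for schedule design depends on them only through the signal-to-noise ratio, which suggests that the drift does not matter. We show that the drift can reduce the number of sampling steps from polynomial to polylogarithmic in the dimension $d$. We construct one explicit schedule whose constant drift solves a scalar equation. With exact scores and $n\ge\mathrm{polylog}(d,L)$ steps, the ordinary first-order sampler then has Kullback-Leibler error $\tilde{\mathcal O}(\log^2 L/n^2)$ on every mixture of $L\ge2$ Gaussians with a common, unknown covariance. The dimension and the condition number enter only through logarithms. The result extends to low-dimensional signals in correlated Gaussian noise. It also extends to arbitrary Gaussian mixtures, where the additional cost is set by how much the components' Fisher information spectra differ. In contrast, every variance-exploding or variance-preserving schedule has error $\Omega(d/n^2)$ on a single Gaussian.

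## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by discretizing a time-reversed stochastic differential equation (SDE). The noise schedule can be changed without retraining, so it is natural to ask how much a good schedule can achieve. Suitable grids give Kullback-Leibler (KL) error $\tilde{\mathcal O}(d/n)$ after $n$ steps (Benton et al., 2024; Conforti et al., 2025). Kong, Wang and Srikant (2026) pose the problem of minimizing this error over the drift $f$ and the diffusion coefficient $g$. They replace the error by a Girsanov upper bound, minimize that bound by optimal control, and find that its optimal value does not depend on $f$.

Much less is known about the error itself. For the usual schedules, it is at least of order $d/n^2$ even on a Gaussian target (Jiao et al., 2025). Dimension-free guarantees are known for data of low intrinsic dimension (Liang et al., 2025), and for mixtures of isotropic Gaussians whose variance is built into the sampler (Li et al., 2025; Aghapour and Bayraktar, 2026). A single anisotropic Gaussian can be sampled in polylogarithmically many steps by rational approximation (Becker et al., 2026), but that argument needs a linear score. For two Gaussians with a common unknown covariance, the best worst-case guarantees we know require about $\sqrt d$ steps. Appendix A discusses these works further.

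We show that choosing the drift correctly removes this dependence. On a geometric noise grid, the sampler treats all variances alike up to a shift of the grid. Its relative error on a Gaussian coordinate is therefore almost the same for every variance, and one scalar can cancel it in all coordinates at once. The main difficulty is to show that this cancellation survives when the score is nonlinear.

We make three contributions.

1. **A Critical Schedule for Gaussian Mixtures:** We bound the KL error of one schedule on mixtures with arbitrary weights, means and covariances (Theorem 1). The number of steps is polylogarithmic in $d$ whenever the covariances agree up to rotations and bounded-rank changes.

2. **Removing the Gaussian Part of the Data:** For a signal plus independent Gaussian noise of unknown covariance, the number of steps is linear in the metric entropy of the signal, up to logarithms (Theorem 2).

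3. **Lower Bounds:** Variance-exploding (VE) and variance-preserving (VP) schedules need order $\sqrt d$ steps even when tuned to the target. Within our family, only the critical drift removes the dimension (Theorem 3).

**General notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a scalar function, $\|\phi\|_{BL}$ is the larger of its supremum norm and its Lipschitz constant. Scalar functions act on symmetric matrices through their eigenvalues, and $\nu(\phi)=\int\phi\,d\nu$. The symbols $\lesssim$, $\mathcal O$ and $C$ involve only absolute constants. The notation $\tilde{\mathcal O}$ also hides logarithms of $d$, $n$, the inverse accuracy and the scale ratio $\kappa$ defined below.

## 2 Preliminaries and Problem Setup

We use the setting of Kong et al. (2026), with time horizon one.

**Forward process.** Let $\Theta$ be the set of continuous pairs $(f,g)$ on $[0,1]$ with $f\ge0$ and $g>0$. The forward process is

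$$dX_t=-f(t)X_t\,dt+\sqrt{g(t)}\,dB_t,\qquad X_0=X_\star\sim p_\star .\tag{1}$$

Put $\alpha_t=\exp(-\int_0^tf)$ and $V(t)=\int_0^t g/\alpha^2$. Then $X_t/\alpha_t$ has density $\rho_{V(t)}$, where $\rho_V=p_\star*\mathcal N(0,VI)$. A schedule is VE if $f=0$ and VP if $g=2f$.

**Reverse process.** Let $s_t$ be the score of $X_t$ and let $t_k=1-k/n$. The exponential integrator starts from $\hat X_0\sim\mathcal N(0,\alpha_1^2V(1)I)$. For $r\in[k/n,(k+1)/n)$ it solves

$$d\hat X_r=\big[f(1-r)\hat X_r+g(1-r)\,s_{t_k}(\hat X_{k/n})\big]dr+\sqrt{g(1-r)}\,dB_r .\tag{2}$$

We write $\hat p_\star$ for the law of $\hat X_1$. Scores are exact unless stated otherwise.

### 2.1 Noise Schedule Optimization

The goal is to make $\mathrm{KL}(p_\star\|\hat p_\star)$ small by choosing $(f,g)\in\Theta$. Let $V_k=V(t_k)$ and $Y_k=\hat X_{k/n}/\alpha_{t_k}$. Appendix B shows that $Y_0\sim\mathcal N(0,V_0I)$, $Y_n\sim\hat p_\star$, and

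$$Y_{k+1}=Y_k+c_k\nabla\log\rho_{V_k}(Y_k)+\sqrt{V_k-V_{k+1}}\,Z_k,\qquad c_k=\int_{t_{k+1}}^{t_k}\frac{\alpha_t}{\alpha_{t_k}}\,dV(t),\tag{3}$$

with independent standard Gaussians $Z_k$. Once the noise levels are fixed, the drift thus controls the length $c_k$ of the score step.

The objective of Kong et al. does not see this control. With $\mathcal J_t$ the Fisher information of $X_t$, it equals

$$\frac{\mathbb E\|X_\star\|^2}{V(1)}+\frac dn\int_0^1\Big(2f(t)-\frac{\dot{\mathcal J}_t}{\mathcal J_t}\Big)^2dt .\tag{4}$$

Since $\alpha_t^2\mathcal J_t$ is the Fisher information of $\rho_{V(t)}$, (4) depends on the schedule only through $V(\cdot)$.

**Assumption on the data distribution.**

**Assumption 1.** The target is $p_\star=\sum_{i=1}^L\pi_i\,\mu_i*\mathcal N(0,\Sigma_i)$, where $(\pi_i)$ is a probability vector and each $\mu_i$ is a probability measure with $\|\Sigma_i^{-1/2}(m-m')\|\le1$ for all $m,m'$ in its support. For known numbers $0<\lambda_-\le\lambda_+$, we have $\lambda_-I\preceq\Sigma_i\preceq\lambda_+I$ and $\mathbb E\|X_\star\|^2\le\lambda_+d$.

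Point masses $\mu_i$ give all finite nondegenerate Gaussian mixtures, with no separation condition. Splitting the support into cells gives every compactly supported law convolved with a nondegenerate Gaussian. In particular, the assumption covers all bounded data after early stopping.

Set $\kappa=\lambda_+/\lambda_-$ and $\mathcal K=1+\log L$. With eigenvalues in increasing order, define

$$\Delta=\max_{i,i'}\ \sup_{V>0}\ \sum_{j=1}^d\Big|\frac{V}{\lambda_j(\Sigma_i)+V}-\frac{V}{\lambda_j(\Sigma_{i'})+V}\Big|,\qquad \mathcal D=\mathcal K+\min\{\Delta,\sqrt{d\mathcal K}\}.\tag{5}$$

The matrix $(\Sigma_i+VI)^{-1}$ is the Fisher information matrix of the $i$th Gaussian at noise level $V$. Thus $\Delta$ measures how much the normalized Fisher information spectra differ. It does not depend on the eigenvectors.

## 3 Main Results

Section 3.1 defines the schedule, Section 3.2 bounds its error, and Section 3.3 gives lower bounds. Section 4 outlines the arguments, and Appendices B to E contain the full proofs.

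### 3.1 The Critical Schedule

Fix $\Lambda\ge\log(16\kappa)$ and put $w=\sqrt{\lambda_-\lambda_+}\,e^{-\Lambda/2}$. For $\beta\in[0,1]$, consider

$$f(t)=\beta\Lambda,\qquad g(t)=\Lambda w\,e^{(1-2\beta)\Lambda t}.\tag{6}$$

Every $\beta$ gives $V(t)=w(e^{\Lambda t}-1)$, and hence the same value of (4). Let

$$\tau=\Lambda/n,\qquad\delta=1-e^{-\tau},\qquad W_k=V_k+w=we^{(n-k)\tau}.$$

The recursion (3) becomes

$$Y_{k+1}=Y_k+cW_k\nabla\log\rho_{V_k}(Y_k)+\sqrt{\delta W_k}\,Z_k,\qquad c=\int_0^\tau e^{-(1-\beta)u}du\in[\delta,\tau].\tag{7}$$

The *critical schedule* is (6) with $\beta=\beta_\star$, the solution of

$$\mathcal V(\beta):=\frac\delta\tau\int_0^\infty\prod_{j\ge1}\Big(1-\frac{c\,u}{u+e^{j\tau}}\Big)^2du=1 .\tag{8}$$

This equation involves only $\tau$. Lemma 1 shows that it has a unique solution for $\tau\le1/2$, and that

$$\beta_\star=\frac12+\frac{\tau}{24}+o(\tau).$$

The critical schedule is therefore a small perturbation of a constant schedule. It belongs to the affinely coupled class of Kong et al., with their $\theta=0$ and $q\equiv\Lambda$. For small $\tau$ it lies just outside the region $q\ge2f$ covered by their Theorem 3.

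### 3.2 Error Bounds

Define

$$\mathcal E=d\,e^{-12\pi n/\Lambda}+d\sqrt\kappa\,e^{-\Lambda/2}.$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, under Assumption 1 and for $n\ge C_0\Lambda\mathcal D$, the critical schedule satisfies*

$$\mathrm{KL}(p_\star\|\hat p_\star)\lesssim\frac{\Lambda^3\,\mathcal K\,\mathcal D^2}{n^2}+\mathcal E .$$

*If $p_\star$ consists of a single Gaussian component, the first term can be omitted.*

When the components share a covariance, $\mathcal D=\mathcal K$ and one factor of $\mathcal K$ can be saved.

**Theorem 2.** *Suppose Assumption 1 holds with $\Sigma_1=\dots=\Sigma_L$. For $n\ge C_0\Lambda\mathcal K$, the critical schedule satisfies*

$$\mathrm{KL}(p_\star\|\hat p_\star)\lesssim\frac{\Lambda^3\,\mathcal K^2}{n^2}+\mathcal E .$$

**Corollary 1.** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1)$ and $\Lambda=\log(16\kappa d^2/\varepsilon^4)$. The critical schedule has KL error $\mathcal O(\varepsilon^2)$ whenever*

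$$n\ge C\big(\Lambda\log(ed/\varepsilon)+\Lambda^{3/2}\,\mathcal C/\varepsilon\big),$$

*with $\mathcal C$ as follows.*

| Target | $\mathcal C$ |
|---|---|
| $L$ Gaussians with a common covariance | $1+\log L$ |
| A signal in a $d_0$-dimensional ball of radius $\sqrt{\lambda_+d}$, plus independent $\mathcal N(0,\Sigma)$ noise | $d_0\Lambda$ |
| $L$ Gaussians with covariances $O_i\Sigma O_i^\top+E_i$, where $O_i$ is orthogonal and $\operatorname{rank}E_i\le r$ | $\mathcal K^{1/2}(\mathcal K+r)$ |
| $L$ arbitrary Gaussians | $\mathcal K^{3/2}+\mathcal K\sqrt d$ |

The same schedule serves every row. It uses only $n$, $\Lambda$ and the bounds $\lambda_\pm$, and loose bounds cost only logarithms. The sampler makes one score evaluation per step, adds isotropic noise, and estimates no covariance. The third row includes smoothed mixtures of standard Gaussians on arbitrary subspaces of equal dimension, even when that dimension is $d/2$.

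Theorem 2 also applies to early-stopped data of intrinsic dimension $d_0\le d$, for which $\mathcal K=\tilde{\mathcal O}(d_0)$. By Pinsker's inequality it recovers the $\tilde{\mathcal O}(d_0/n)$ total variation rate known for DDPM (Li and Yan, 2025; Liang et al., 2025). It shows that this rate persists after adding Gaussian noise of full rank and unknown shape.

### 3.3 Lower Bounds

**Theorem 3.**

*(i) Let $p_\star=\mathcal N(\mathbf 1,I)$, where $\mathbf 1$ is the all-ones vector. For every $n$ and every VE or VP schedule in $\Theta$, $\mathrm{KL}(p_\star\|\hat p_\star)\gtrsim d/n^2$.*

*(ii) Let $p_\star$ be Gaussian with covariance between $\lambda_-I$ and $\lambda_+I$, and let $n\ge2\Lambda$. For every $\beta\in[0,1]$, the schedule (6) satisfies*

$$\mathrm{KL}(p_\star\|\hat p_\star)+\mathcal E\gtrsim d\,(\beta-\beta_\star)^2\Lambda^2/n^2 .$$

*(iii) For every $n$, every $\kappa>1$ and every schedule in $\Theta$, some $p_\star=\mathcal N(0,\lambda I)$ with $\lambda\in[1,\kappa]$ has*

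$$\mathrm{KL}(p_\star\|\hat p_\star)\ge\tfrac d2\exp\big(-2\pi^2(2n+1)/\log\kappa\big).$$

On the target in (i), constant accuracy takes $\Omega(\sqrt d)$ steps with any VE or VP schedule and $\mathcal O(\log^2d)$ steps with the critical one. Part (ii) distinguishes schedules that the objective (4) rates equally. Part (iii) shows that no schedule avoids an exponential term of the kind appearing in $\mathcal E$. It is a version for stochastic samplers of the rational approximation lower bound of Becker et al. (2026).

## 4 Proof Sketches for Theorems 1, 2 and 3

**Proof Sketch for Theorem 1.**

**Step 1: Gaussian Coordinates.** For a Gaussian coordinate, the ratio of output variance to target variance is essentially a trapezoidal sum for the integral (8) in the variable $\log u$. The target variance only shifts the nodes. The integrand is analytic in a strip, so the ratio is exponentially close to $\mathcal V(\beta)$ for all variances at once.

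**Step 2: A Corrected Reference Process.** At intermediate steps the sampler's variances differ from those of the forward process by $\mathcal O(\tau W_k)$. These differences cancel only at the end, so a comparison with the true reverse process pays for them in every coordinate. We instead give each mixture component the covariance that the sampler would produce on that component alone. A flow followed by Gaussian noise connects consecutive mixtures.

**Step 3: Local Error.** The reference step and the sampler's step differ for two reasons. The flow has nonzero acceleration, and the score weights the components using uncorrected covariances. Both effects are posterior covariances over the component label, so both vanish for one Gaussian.

**Step 4: Two Posterior Samples.** Two components drawn from the same posterior typically have Bhattacharyya distance $\mathcal O(\mathcal K)$. This controls every quantity in Step 3 except one difference of traces, which is controlled by $\min\{\Delta,\sqrt{d\mathcal K}\}$. Each step then costs $\mathcal O(\tau^3\mathcal K\mathcal D^2)$.

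**Proof Sketch for Theorem 2.** With a common covariance, the reference posteriors form a martingale. Each local error is bounded by the information that the next observation reveals about a slowly varying quadratic form. These amounts telescope, which saves a factor of $\mathcal K$.

**Proof Sketch for Theorem 3.** For VE and VP schedules, all local variance errors have the same sign. Part (ii) follows from Step 1 and the monotonicity of $\mathcal V$. For (iii), the output variance is a nonnegative rational function of $\lambda$, which limits how well it can approximate $\lambda$.

## 5 Conclusion

The drift of a noise schedule has a large effect on the sampling error that the objective (4) does not register. At one critical value, a first-order sampler handles the Gaussian part of the data at polylogarithmic cost without knowing its covariance.

Two questions remain. We do not know whether the dependence on $\mathcal K$ and $\Delta$ is optimal among schedules. Also, with learned scores our bounds need accuracy under slightly perturbed noise covariances (Appendix D.3), which does not follow from a small training loss. We have not tested whether trained networks have this property.

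## A Additional Related Works

For Gaussian data, Hurault et al. (2026) expand the discretization error and observe that one parameter choice cancels its leading term in all eigendirections. Levy and Elad (2026) fit a schedule to a given Gaussian. Becker et al. (2026) obtain the optimal $\Theta(\log\kappa\log(\sqrt d/\varepsilon))$ query count on Gaussians among deterministic oblivious score-span samplers, improving a sinc-quadrature sampler that they attribute to Liu. Exponential accuracy on one Gaussian, and its link to analyticity in a strip, are therefore known. Their guarantee beyond Gaussians is for log-concave targets and uses $\tilde{\mathcal O}(\sqrt d)$ queries. Our contribution is a schedule whose Gaussian cancellation provably persists for multimodal targets.

For isotropic mixtures of known variance, Li et al. (2025) prove total variation error $\mathcal O(\log^2(Ln)\log^2n/n)$. Aghapour and Bayraktar (2026) and Wainwright (2026) give information-theoretic bounds for this class. These results tolerate the usual $L_2$ score error. Applied to an anisotropic covariance, they must treat the anisotropy as part of the signal, whose complexity can then be of order $d$.

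For general targets, Chen et al. (2026) reach $\tilde{\mathcal O}(\sqrt d)$ queries with an adaptive predictor-corrector method, matching the lower bound of Xun and Price (2026) for approximate scores. Their bound improves to $\tilde{\mathcal O}(\sqrt{d_0})$ in intrinsic dimension $d_0$. That is better than Theorem 2 for purely low-dimensional data, but a full-rank anisotropic Gaussian part can raise the intrinsic dimension to $d$.

We borrow three proof ideas. Comparing a sampler step with a flow followed by noise is used by Jain and Zhang (2025) and Jiao et al. (2025), with the true forward marginals as reference. Controlling a posterior through square roots of likelihood ratios is standard in Bayesian consistency (Walker, 2004). The posterior martingale in Lemma 4 is a discrete stochastic localization (Eldan, 2013).

## B Supplement to Sections 2 and 3

**The recursion.** Since $\frac{d}{dr}\alpha_{1-r}=f(1-r)\alpha_{1-r}$, dividing (2) by $\alpha_{1-r}$ removes the linear drift. Also $s_t(x)=\alpha_t^{-1}\nabla\log\rho_{V(t)}(x/\alpha_t)$. Integrating over one step and using $g\,dt=\alpha_t^2\,dV$ gives (3). For the schedule (6), $\alpha_t=(1+V(t)/w)^{-\beta}$. Hence $c_k=\int_{W_{k+1}}^{W_k}(W/W_k)^{-\beta}dW=cW_k$, which gives (7).

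**Proof of Corollary 1.** The choices of $\Lambda$ and $n$ give $\mathcal E\lesssim\varepsilon^2$. The first two rows follow from Theorem 2, since the ball splits into $(1+4\sqrt{\kappa d})^{d_0}$ cells of diameter at most $\sqrt{\lambda_-}$. The last two rows follow from Theorem 1. In the third row, Weyl's inequalities show that the eigenvalue counting functions of two covariances differ by at most $2r$. The sum in (5) is the $L_1$ distance between two such counting functions on $[0,1]$, so $\Delta\le2r$. ∎

## C Preliminaries

### C.1 The Critical Equation

Let $\tau\le1/2$ and $c\in[\delta,\tau]$. Define

$$x(z)=\frac1{1+e^{-z}},\qquad a(z)=1-cx(z),\qquad\Pi(z)=\prod_{j\ge1}a(z-j\tau),\qquad F(z)=e^z\Pi(z)^2 .$$

Then $\mathcal V(\beta)=\frac\delta\tau\int_{\mathbb R}F$. We write $\bar x$ and $\overline{x^2}$ for the averages of $x$ and $x^2$ with weight $F$.

For $\lambda\in[\lambda_--w,\lambda_+]$, put $z_k=\log(W_k/\lambda)$ and $x_k=x(z_k)=W_k/(\lambda+W_k)$. Here $\lambda+w$ stands for an eigenvalue of a component covariance. Since $w/\lambda_-=\lambda_+/W_0=\sqrt\kappa e^{-\Lambda/2}\le1/4$, we have $z_0>1$ and $z_n<-1$. Let

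$$\eta=e^{-6\pi/\tau}+\sqrt\kappa\,e^{-\Lambda/2},\qquad\text{so that }d\eta^2\lesssim\mathcal E .$$

**Lemma 1.**

*(a) $|F(z)|\lesssim e^{-|\operatorname{Re}z|}$ for $|\operatorname{Im}z|\le3$, and $F\gtrsim1$ on $[-3,3]$.*

*(b) For $\phi\in\{F,xF\}$, we have $\big|\tau\sum_{k=0}^{n-1}\phi(z_k)-\int\phi\big|\lesssim\eta$.*

*(c) Equation (8) has a unique solution $\beta_\star\in(0,1)$, at which $2(c-\delta)=c^2\bar x$. Moreover, $|\mathcal V(\beta)-1|\gtrsim\tau|\beta-\beta_\star|$ and $\beta_\star=\frac12+\frac\tau{24}+o(\tau)$.*

*Proof.* (a) On the strip, $|1+e^z|\gtrsim\max\{1,e^{\operatorname{Re}z}\}$. Since $a=(1-c)+c(1-x)$ and $1-c\le e^{-\tau}$,

$$|a(z)|\le\exp(C\tau e^{\operatorname{Re}z})\qquad\text{and}\qquad|a(z)|\le e^{-\tau}\exp(C\tau e^{-\operatorname{Re}z}).\tag{9}$$

Use the first bound for factors whose argument has negative real part, and the second for the rest. This gives $|\Pi(z)|\lesssim e^{-\max\{\operatorname{Re}z,0\}}$. For real $z$ we also have $a(z)\ge\exp(-2\tau e^z)$, which gives the lower bound.

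(b) We use the following result (Trefethen and Weideman, 2014, Theorem 5.1). Suppose $\phi$ is analytic for $|\operatorname{Im}z|<b$, tends to zero uniformly there as $|z|\to\infty$, and has $L_1$ norm at most $M$ on each horizontal line. Then its infinite trapezoidal sum with step $\tau$ has error at most $2M/(e^{2\pi b/\tau}-1)$. By (a), this applies with $b=3$ and $M\lesssim1$. The omitted nodes contribute $\mathcal O(e^{-z_0}+e^{z_n})=\mathcal O(\eta)$.

(c) We have $\Pi(z+\tau)=a(z)\Pi(z)$. The function $G(z)=(1+e^{z-\tau})\Pi(z)^2$ has limits $1$ at $-\infty$ and $0$ at $+\infty$, and

$$G(z)-G(z+\tau)=F(z)\big(2c-\delta-c^2x(z)\big).$$

Integrating this identity and the identity $F(z+\tau)=e^\tau a(z)^2F(z)$ gives

$$\mathcal V(\beta)=\frac{\delta}{2c-\delta-c^2\bar x},\qquad2c\bar x=\delta+c^2\,\overline{x^2}.\tag{10}$$

Thus $\mathcal V=1$ exactly when $2(c-\delta)=c^2\bar x$. At $\beta=0$ we have $c=\delta$, so $\mathcal V>1$. At $\beta=1$ we have $c=\tau$, $\bar x\le3/4$ and $2(\tau-\delta)\ge5\tau^2/6$, so $\mathcal V<1$.

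Next, $-\partial_cF\ge2F\sum_{j\ge1}x(z-j\tau)$. This is positive everywhere and is $\gtrsim1/\tau$ on $[-1,0]$. Since $\partial_\beta c\gtrsim\tau^2$, the continuous function $\mathcal V$ decreases at rate $\gtrsim\tau$. This proves existence, uniqueness and the inequality.

As $\tau\to0$, $F\to x(1-x)$ pointwise, so $\overline{x^2}\to1/3$ by dominated convergence. By (10), the critical equation reads $2(c-\delta)=\frac12c\delta+\frac12c^3\overline{x^2}$. Expanding both sides and dividing by $\tau^2$ gives

$$\beta+\tfrac\tau3\big((1-\beta)^2-1\big)=\tfrac12-\tfrac\tau4(2-\beta)+\tfrac\tau6+o(\tau),$$

which yields the stated expansion. ∎

### C.2 Corrected Variances

**Lemma 2.** *Let $\beta=\beta_\star$. There are functions $\epsilon_0,\dots,\epsilon_n$ on $(0,1)$ with $\|\epsilon_k\|_{BL}\lesssim\tau$ such that the following hold for every $\lambda\in[\lambda_--w,\lambda_+]$.*

*(a) $\epsilon_0(x_0)=\epsilon_n(x_n)=0$ and $|\epsilon_{k+1}(x_{k+1})-\epsilon_k(x_k)|\lesssim\tau^2$.*

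*(b) The numbers $v_k=\lambda+W_k+W_k\epsilon_k(x_k)$ satisfy*

$$v_{k+1}=(1-cx_k)^2v_k+\delta W_k(1+\gamma_k),$$

*where $|\gamma_k|\lesssim\tau\eta$ and at most $\mathcal O(1/\tau)$ of the $\gamma_k$ are nonzero.*

*Proof.* We regard $\epsilon_k$ as a function of $z$. Let $b(z)=c^2(x(z)-\bar x)$, so that $\int Fb=0$. Substituting the definition of $v_k$ and using $2(c-\delta)=c^2\bar x$ gives

$$\delta\gamma_k=e^{-\tau}\epsilon_{k+1}(z_k-\tau)-a(z_k)^2\epsilon_k(z_k)-b(z_k).\tag{11}$$

The right side vanishes identically for each of the two sequences

$$\epsilon_k^+(z)=\sum_{j=1}^{k}e^{j\tau}\Big[\prod_{l=1}^{j-1}a(z+l\tau)^2\Big]b(z+j\tau),$$

$$\epsilon_k^-(z)=-\sum_{j=0}^{n-k-1}e^{-j\tau}\Big[\prod_{l=0}^{j}a(z-l\tau)^{-2}\Big]b(z-j\tau).$$

Note that $\epsilon_0^+=\epsilon_n^-=0$.

For $z\ge-1$, (9) bounds the $j$th weight in $\epsilon_k^+$ by $Ce^{-j\tau}$. Its logarithmic derivative has modulus at most $C\tau\sum_{l\ge1}x'(z+l\tau)\lesssim e^{-z}$. For $z\le1$, the bound $a(z)\ge\exp(-2\tau e^z)$ shows that the $j$th weight in $\epsilon_k^-$ is at most $Ce^{-j\tau}$, and its logarithmic derivative is $\mathcal O(e^z)$. Also $|b|\le\tau^2$ and $|b'|\le\tau^2e^{-|z|}$. On the respective half-lines we conclude that

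$$|\epsilon_k^\pm|\lesssim\tau,\qquad|\partial_z\epsilon_k^\pm|\lesssim\tau e^{-|z|}\lesssim\tau x'(z).$$

Let $\chi$ equal $0$ for $z\le-1$, equal $1$ for $z\ge1$, and be linear in between. Set $\epsilon_k=\chi\epsilon_k^++(1-\chi)\epsilon_k^-$. The last display gives $\|\epsilon_k\|_{BL}\lesssim\tau$ in the variable $x$. The endpoint conditions hold because $z_0>1$ and $z_n<-1$.

The weights in the two sums equal $e^\tau F(z\pm j\tau)/F(z+\tau)$. For $|z_k|\le2$, Lemma 1 therefore gives

$$\big|(\epsilon_k^+-\epsilon_k^-)(z_k)\big|=\frac{e^\tau}{F(z_k+\tau)}\Big|\sum_{l=0}^{n-1}F(z_l)b(z_l)\Big|\lesssim\tau\eta .$$

By (11),

$$\delta\gamma_k=e^{-\tau}\big(\chi(z_{k+1})-\chi(z_k)\big)\,(\epsilon_{k+1}^+-\epsilon_{k+1}^-)(z_{k+1}).$$

This vanishes unless $|z_{k+1}|\le2$, and in that case it is $\mathcal O(\tau^2\eta)$. This proves (b). The increment bound in (a) now follows from (11). ∎

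### C.3 Two Posterior Samples

Under Assumption 1, let $U=(i,m)$ be the latent variable, with $i\sim(\pi_i)$ and $m\sim\mu_i$. Denote its law by $\mu$. Given $U=u$, let $Y\sim p_u=\mathcal N(m,S_i)$, and let $p$ be the density of $Y$. Suppose $S_i\succeq\Sigma_i/2$ for all $i$. Then $p\ge\pi_i\int p_{(i,m')}\,\mu_i(dm')$, and Jensen's inequality gives

$$\mathbb E\,\frac{p_U(Y)}{p(Y)}\le\sum_{i=1}^L\iint\exp\big(\|S_i^{-1/2}(m-m')\|^2\big)\,\mu_i(dm)\,\mu_i(dm')\le e^2L .\tag{12}$$

This bound is unchanged by an invertible linear change of coordinates.

Call a random variable $\Xi$ *small* if $\mathbb Ee^{|\Xi|/C}\le e^{\mathcal K}$ for an absolute constant $C$. A sum of boundedly many small variables is small. A small variable satisfies $\mathbb Ee^{|\Xi|/(C\mathcal K)}\le e$, so each fixed $L_q$ norm is $\mathcal O(\mathcal K)$.

**Lemma 3.** *Suppose (12) holds and each $p_u$ has precision matrix $P_u\preceq2I$. Let $U'$ be a conditionally independent copy of $U$ given $Y$. Write $P,P'$ for the two precision matrices and $s,s'$ for the two scores $\nabla\log p_U,\nabla\log p_{U'}$. Let $\phi:[0,2]\to\mathbb R$ have $\|\phi\|_{BL}\le1$, and put*

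$$\omega=\phi(P)s-\phi(P')s',\qquad\Psi(y)=y\phi(y)+\int_0^y\phi .$$

*Then the following variables, evaluated at $Y$, are small:*

*(a) $\|P-P'\|_F^2$ and $\|\omega\|^2$;*

*(b) $\omega\cdot s+\nabla\cdot\omega$;*

*(c) $s^\top\phi(P)s-s'^\top\phi(P')s'-\operatorname{Tr}[\Psi(P)-\Psi(P')]$;*

*(d) $s^\top\Gamma s-s'^\top\Gamma s'$, if $P_u\equiv I$ and $\Gamma$ is a fixed symmetric matrix with $\|\Gamma\|\le1$.*

*Proof.* **Reduction to two Gaussians.** It suffices to show, for every fixed pair $u,u'$ and each listed $\Xi$, that

$$\int\sqrt{p_up_{u'}}\;e^{|\Xi|/C}\,dy\le2 .\tag{13}$$

Indeed, let $\ell=p_U(Y)/p(Y)$ and $\ell'=p_{U'}(Y)/p(Y)$. The triple $(U,U',Y)$ has law $\mu(du)\mu(du')\,p_up_{u'}p^{-1}dy$. So (13) gives $\mathbb E[e^{|\Xi|/C}(\ell\ell')^{-1/2}]\le2$. By Cauchy-Schwarz and (12), $\mathbb Ee^{|\Xi|/(2C)}\le(2e^2L)^{1/2}$, and smallness follows from Jensen's inequality. Property (13) is preserved under bounded sums and domination, after enlarging $C$.

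**The geometric mean.** Write $\sqrt{p_up_{u'}}=e^{-\mathcal B}\bar p$, where $\bar p$ is a Gaussian density. It has precision $\bar P=(P+P')/2$ and score $\bar s=(s+s')/2$. Under $\bar p$ we have $\bar s=\bar P^{1/2}Z$ with $Z$ standard Gaussian. Put $G=\frac12\bar P^{-1/2}(P-P')\bar P^{-1/2}$, so that $\|G\|<1$. Then

$$\zeta:=\tfrac12(s-s')=\zeta_0+\bar P^{1/2}GZ$$

for a constant vector $\zeta_0$. At the mean of $\bar p$ we have $s=-s'=\zeta_0$. Evaluating $\sqrt{p_up_{u'}}/\bar p$ at that point gives

$$4\mathcal B=\zeta_0^\top(P^{-1}+P'^{-1})\zeta_0-\log\det(I-G^2)\ge\|\zeta_0\|^2+\|G\|_F^2 .$$

In particular $\|P-P'\|_F^2\lesssim\mathcal B$, so this quantity satisfies (13).

**Quadratic polynomials.** Let $\Xi=Z^\top AZ+b^\top Z+\text{const}$, with $\|A\|\lesssim1$ and $\|A\|_F^2+\|b\|^2+|\mathbb E_{\bar p}\Xi|\lesssim\mathcal B$. Diagonalizing the symmetric part of $A$ shows that, for a small absolute $\theta>0$,

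$$\log\mathbb E_{\bar p}\,e^{\pm\theta\Xi}\le\theta|\mathbb E_{\bar p}\Xi|+C\theta^2(\|A\|_F^2+\|b\|^2)\le\mathcal B .$$

Hence $\Xi$ satisfies (13).

Call an affine field $\psi=\psi_0+MZ$ *admissible* if $\|M\|\lesssim1$ and $\|\psi_0\|^2+\|M\|_F^2\lesssim\mathcal B$. For such a field, both $\|\psi\|^2$ and $\psi\cdot\bar s+\nabla\cdot\psi$ are polynomials of the kind above. The second has mean zero by integration by parts. The field $\zeta$ is admissible.

**The four claims.** Write $\Phi=\phi(P)$ and $\Phi'=\phi(P')$. Let $y_j,y_l'$ be the eigenvalues of $P,P'$. Let $o_{jl}$ be the squared inner products of the corresponding unit eigenvectors, which form a doubly stochastic matrix. Then

$$\|\Phi-\Phi'\|_F^2=\sum o_{jl}\big(\phi(y_j)-\phi(y'_l)\big)^2\le\sum o_{jl}(y_j-y_l')^2=\|P-P'\|_F^2 .$$

So $\omega=(\Phi-\Phi')\bar s+(\Phi+\Phi')\zeta$ is admissible, which proves (a). Part (b) follows from $s=\bar s+\zeta$ and $|\omega\cdot\zeta|\le\|\omega\|^2+\|\zeta\|^2$.

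For (c), the field $\psi=(\Phi-\Phi')\bar s+2(\Phi+\Phi')\zeta$ is admissible, and

$$s^\top\Phi s-s'^\top\Phi's'=(\psi\cdot\bar s+\nabla\cdot\psi)+\zeta^\top(\Phi-\Phi')\zeta-\nabla\cdot\psi .$$

The first two terms on the right satisfy (13). For the last,

$$\begin{aligned}-\nabla\cdot\psi&=\operatorname{Tr}\big[(\Phi-\Phi')\bar P+(\Phi+\Phi')(P-P')\big]\\&=\sum o_{jl}\Big[y_j\phi(y_j)-y_l'\phi(y_l')+\tfrac12\big(\phi(y_j)+\phi(y_l')\big)(y_j-y_l')\Big].\end{aligned}$$

The last summand in brackets differs from $\int_{y_l'}^{y_j}\phi$ by at most $(y_j-y_l')^2$. So $-\nabla\cdot\psi$ is within $\|P-P'\|_F^2$ of $\operatorname{Tr}[\Psi(P)-\Psi(P')]$, which proves (c).

In (d), $\zeta$ is constant and the expression equals $4\,\Gamma\zeta\cdot\bar s$, which satisfies (13). ∎

## D Proofs of Theorems 1 and 2 (Section 3.2)

Throughout this appendix $\beta=\beta_\star$, and $C_0$ is large enough that $\tau\mathcal D\le1/C_0$ is as small as needed. The letter $t\in[0,1]$ now denotes position within one step.

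### D.1 Proof of Theorem 1

**The reference chain.** For $u=(i,m)$ and $0\le k\le n$, define the commuting matrices

$$\bar S_k=\Sigma_i+V_kI,\qquad J_k=W_k\bar S_k^{-1},\qquad S_k=\bar S_k+W_k\epsilon_k(J_k),$$

$$S_{k,t}=(I-tcJ_k)^2S_k,\qquad D_{k,t}=cJ_k(I-tcJ_k)^{-1}.$$

We suppress their dependence on $i$. The eigenvalues of $J_k$ and $S_k$ are the numbers $x_k$ and $v_k$ of Lemma 2. We have $\bar S_k/2\preceq S_{k,t}\preceq2\bar S_k$, so (12) applies to these covariances.

Let $p_u=\mathcal N(m,S_{k,t})$ and $\tilde p_{k,t}=\int p_u\,\mu(du)$. Let $\nu$ be the posterior of $u$ given $y$ in this mixture. By Lemma 2(a), $\tilde p_{0,0}=\rho_{V_0}$ and $\tilde p_{n,0}=p_\star$.

As $t$ increases, $p_u$ is transported by the velocity field $R_u(t,y)=-D_{k,t}(y-m)$. Therefore $\tilde p_{k,t}$ solves the continuity equation with velocity $\bar R=\nu(R)$. This field is smooth and grows at most linearly, because the means range over a bounded set. Its flow $y\mapsto y_t$ exists on $[0,1]$ and maps $\tilde p_{k,0}$ to $\tilde p_{k,t}$.

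A reference step moves $y$ to $y_1$, draws $u$ from the posterior at $(1,y_1)$, and adds Gaussian noise with covariance $S_{k+1}-S_{k,1}$. This maps $\tilde p_{k,0}$ exactly to $\tilde p_{k+1,0}$. By Lemma 2(b), the noise covariance has eigenvalues $\delta W_k(1+\gamma_k)>0$.

**Error decomposition.** The sampler's step (7) is Gaussian with covariance $\delta W_kI$ and mean $y+\hat\nu(R)$. Here $\nu$ and $R$ are taken at $t=0$, and

$$\hat\nu\propto e^{Q}\nu,\qquad Q_u(y)=\log\frac{\mathcal N(y;m,\bar S_k)}{\mathcal N(y;m,S_k)} .$$

Put $\mathrm{mis}_k=(\hat\nu-\nu)(R)$ and $\mathrm{acc}_{k,t}=(\partial_t+\bar R\cdot\nabla)\bar R$. By Taylor's formula, the means of the two steps differ by

$$-\mathrm{mis}_k(y)+\int_0^1(1-t)\,\mathrm{acc}_{k,t}(y_t)\,dt .$$

Apply data processing, the chain rule for KL, and convexity in the draw of $u$. The initial laws contribute at most $\mathbb E\|X_\star\|^2/(2V_0)\lesssim\mathcal E$. Each eigenvalue of the noise covariances contributes $\frac12\sum_k(\gamma_k-\log(1+\gamma_k))\lesssim\eta^2$. Therefore

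$$\mathrm{KL}(p_\star\|\hat p_\star)\lesssim\mathcal E+\sum_{k=0}^{n-1}\frac1{\tau W_k}\Big[\mathbb E_{\tilde p_{k,0}}\|\mathrm{mis}_k\|^2+\int_0^1\mathbb E_{\tilde p_{k,t}}\|\mathrm{acc}_{k,t}\|^2dt\Big].\tag{14}$$

To compute the acceleration, let $s_u=\nabla\log p_u$, $\tilde R=R-\bar R$ and $D=D_{k,t}$. Since $\partial_tD=D^2$, and by the continuity equation for $p_u$,

$$(\partial_t+\bar R\cdot\nabla)R_u=D\tilde R_u,\qquad(\partial_t+\bar R\cdot\nabla)\log p_u=-\tilde R_u\cdot s_u-\nabla\cdot R_u .$$

Differentiating the posterior average gives

$$\mathrm{acc}_{k,t}=\nu(D\tilde R)-\nu\big(\tilde R\,(\tilde R\cdot s+\nabla\cdot R)\big).\tag{15}$$

For a single Gaussian, $\tilde R=0$ and $\hat\nu=\nu$. This proves the last sentence of the theorem.

**Normalization.** Fix $k$ and rescale space so that $W_k=1$. The precision of $p_u$ is then $P=j_t(J_k)$, where

$$j_t(x)=\frac{x}{(1-tcx)^2(1+x\epsilon_k(x))}.$$

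The function $j_t(x)-x$ has $BL$ norm $\mathcal O(\tau)$. So $j_t$ is increasing with slopes in $[1/2,2]$, and $P\preceq2I$. Any function of $J_k$ with $BL$ norm $\mathcal O(\tau)$ is thus a function of $P$ with $BL$ norm $\mathcal O(\tau)$, and this function is the same for all components.

**Acceleration.** We have $R_u=c(I-tcJ_k)(I+J_k\epsilon_k(J_k))s_u$. So Lemma 3 applies to $\omega=R_U-R_{U'}$ after division by $C\tau$. Moreover,

$$\tilde R_U=\mathbb E[\omega\mid U,Y],\qquad\tilde R_U\cdot s_U+\nabla\cdot R_U-\nu(\nabla\cdot R)=\mathbb E[\omega\cdot s+\nabla\cdot\omega\mid U,Y].$$

Subtracting $\nu(\nabla\cdot R)$ does not change (15), because $\nu(\tilde R)=0$. The inequalities of Jensen and Cauchy-Schwarz, with Lemma 3(a) and (b), give

$$\mathbb E\|\mathrm{acc}_{k,t}\|^2\lesssim\tau^2\|\omega\|_{L_2}^2+\|\omega\|_{L_4}^2\,\|\omega\cdot s+\nabla\cdot\omega\|_{L_4}^2\lesssim\tau^4\mathcal K^3 .$$

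**Posterior mismatch.** At $t=0$,

$$Q_u=-\tfrac12s_u^\top\epsilon_k(J_k)\big(I+J_k\epsilon_k(J_k)\big)s_u+\tfrac12\operatorname{Tr}\log\big(I+J_k\epsilon_k(J_k)\big).$$

By Lemma 3(a) and (c), there is a small $\Xi\ge\|P-P'\|_F^2$ such that

$$|Q_U-Q_{U'}|\lesssim\tau\Big(\Xi+\sum_j|\lambda_j(P)-\lambda_j(P')|\Big).$$

By the Hoffman-Wielandt inequality, the sum is at most $\sqrt{d\,\Xi}$. It is also $\mathcal O(\Delta)$. Indeed, $j_0$ is Lipschitz, and since $w\le\lambda_-/4$, each difference of ordered eigenvalues of $J_k$ is at most $16/9$ times the corresponding term of (5) at $V=W_k$. Hence

$$|Q_U-Q_{U'}|\lesssim\tau\mathcal D\,(1+\Xi/\mathcal K).$$

Let $\tilde Q=Q-\nu(Q)$. By Jensen's inequality and the smallness of $\tau\mathcal D$, we get $\|\tilde Q\|_{L_6}\lesssim\tau\mathcal D$ and $\mathbb Ee^{6|\tilde Q|}\lesssim1$. Now $\mathrm{mis}_k=\nu(\tilde R(e^{\tilde Q}-1))/\nu(e^{\tilde Q})$, and the denominator is at least one. Hölder's inequality gives

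$$\mathbb E\|\mathrm{mis}_k\|^2\le\|\tilde R\|_{L_6}^2\,\|\tilde Q\|_{L_6}^2\,\|e^{|\tilde Q|}\|_{L_6}^2\lesssim\tau^4\mathcal K\mathcal D^2 .$$

Each summand in (14) is therefore $\mathcal O(\tau^3\mathcal K\mathcal D^2)$. Since $n\tau^3=\Lambda^3/n^2$, the theorem follows. ∎

### D.2 Proof of Theorem 2

Let $\Sigma$ be the common covariance. In this subsection $U\in\mathbb R^d$ denotes the latent mean.

**Lemma 4.** *Let $S_0\succ\dots\succ S_n\succeq\Sigma/2$ and $\Gamma_0,\dots,\Gamma_n$ be commuting symmetric matrices. Suppose that, for some $0<h\lesssim\tau$,*

$$S_k\preceq(1+4\tau)S_{k+1},\qquad\|\Gamma_k\|\le h,\qquad\|\Gamma_{k+1}-\Gamma_k\|\le h\tau .$$

*Put $H_k=S_k^{-1}\Gamma_k$ and $B_k=(S_{k+1}^{-1}-S_k^{-1})^{1/2}$. Let $\nu_k$ be the posterior of $U$ given $\mathsf Y_k=U+\mathcal N(0,S_k)$, and let $\bar U_k$ be its mean. Define*

$$Q_k(u)=-\tfrac12(\mathsf Y_k-u)^\top H_k(\mathsf Y_k-u),\qquad\xi_k(u)=(u-\bar U_k)^\top H_k(u-\bar U_k),$$

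*and $\hat\nu_k\propto e^{Q_k}\nu_k$. If $\tau\mathcal K$ is sufficiently small, then*

$$\sum_{k<n}\mathbb E\|B_ke_k\|^2\lesssim h^2\mathcal K^2\Lambda$$

*for each of the choices (a) $e_k=(\hat\nu_k-\nu_k)(u)$, (b) $e_k=\operatorname{Cov}_{\nu_k}(u,Q_k)$, and (c) $e_k=\operatorname{Cov}_{\nu_k}(u,\xi_k)$.*

*Proof.* **Filtration.** Couple the observations so that $\mathsf Y_k-\mathsf Y_{k+1}\sim\mathcal N(0,S_k-S_{k+1})$ is independent of $(U,\mathsf Y_{k+1},\dots,\mathsf Y_n)$. Then $\nu_k$ is also the law of $U$ given $\mathcal F_k=\sigma(\mathsf Y_0,\dots,\mathsf Y_k)$. Passing from $\mathcal F_k$ to $\mathcal F_{k+1}$ amounts to observing

$$O_k=B_k^{-1}(S_{k+1}^{-1}\mathsf Y_{k+1}-S_k^{-1}\mathsf Y_k)=B_kU+Z_k .$$

Here $Z_k$ is standard Gaussian and uncorrelated with $\mathsf Y_j-U$ for $j\le k$. It is therefore independent of $(U,\mathcal F_k)$.

**Moments.** For $k\ge1$, put $A_k(u)=\frac12(\mathsf Y_k-u)^\top(H_k-H_{k-1})(\mathsf Y_k-u)$, and put $A_0=0$. The hypotheses give $\|S_k(H_k-H_{k-1})\|\le5h\tau$. Apply Lemma 3(a) and (d) in coordinates where $S_k=I$. We obtain a small $\Xi_k(u,u',\mathsf Y_k)$ such that

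$$\|S_k^{-1/2}(u-u')\|^2\le\Xi_k,\qquad|Q_k(u)-Q_k(u')|\le h\,\Xi_k,\qquad|A_k(u)-A_k(u')|\le h\tau\,\Xi_k .$$

Let $m_k=\log(\nu_k\otimes\nu_k)(e^{\Xi_k/C})\ge0$, so that $\mathbb Ee^{m_k}\le e^{\mathcal K}$. For $\theta\in[0,1]$, let $\nu_k^\theta\propto e^{\theta Q_k}\nu_k$. By Jensen's inequality, the density of $\nu_k^\theta$ has squared $L_2(\nu_k)$ norm at most $(\nu_k\otimes\nu_k)(e^{2h\Xi_k})\le e^{2Chm_k}$. By Cauchy-Schwarz, for all $\theta,\theta'\in[0,1]$,

$$(\nu_k^\theta\otimes\nu_k^{\theta'})(\Xi_k^2)\le M_k^2,\qquad M_k:=C'(1+m_k)e^{Chm_k}.\tag{16}$$

Since $h\mathcal K$ is small, $\|M_k\|_{L_6}\lesssim\mathcal K$. The event $8\tau M_k>1$ forces $m_k\ge c_1/\tau$ for an absolute $c_1>0$, so it has probability at most $e^{\mathcal K-c_1/\tau}\lesssim\tau^2$. Hence

$$\mathbb E\big[M_k^3\,\mathbf 1\{8\tau M_k>1\}\big]\lesssim\tau\mathcal K^3\le\mathcal K^2 .$$

It therefore suffices to find random variables $I_k$ with

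$$\|B_ke_k\|^2\le(4+16\tau M_k)I_k,\qquad0\le I_k\le h^2M_k^2,\qquad\sum_{k<n}\mathbb EI_k\lesssim h^2\mathcal K^2\Lambda .\tag{17}$$

Indeed, the first two conditions give $\mathbb E\|B_ke_k\|^2\le6\,\mathbb EI_k+C\tau h^2\mathcal K^2$. We will also use that $B_k^2\preceq4\tau S_k^{-1}$. By (16), $\|B_k(u-\bar U_k)\|^2$ then has mean at most $4\tau M_k$ under both $\nu_k$ and $\hat\nu_k$.

**Case (a).** Given $\mathcal F_k$, let $q$ and $\hat q$ be the densities of $B_ku+Z_k$ when $u\sim\nu_k$ and $u\sim\hat\nu_k$. Put $I_k=\mathrm{KL}(q\|\hat q)$. For any function $\phi$,

$$\Big|\int\phi\,(q-\hat q)\Big|^2\le2\int\phi^2(q+\hat q)\cdot\int(\sqrt q-\sqrt{\hat q})^2\le2I_k\int\phi^2(q+\hat q).$$

Taking $\phi(o)=v\cdot(o-B_k\bar U_k)$ for unit vectors $v$ gives the first condition of (17).

Let $\psi(\nu,Q)=\log\nu(e^Q)-\nu(Q)$ and $\psi_k=\psi(\nu_k,Q_k)=\mathrm{KL}(\nu_k\|\hat\nu_k)$. The chain rule for the pair $(U,O_k)$ gives

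$$\psi_k=I_k+\mathbb E\big[\psi(\nu_{k+1},Q_k)\mid\mathcal F_k\big].$$

In particular, $I_k\le\psi_k=\int_0^1(1-\theta)\operatorname{Var}_{\nu_k^\theta}(Q_k)\,d\theta\le h^2M_k^2$.

Up to a constant in $u$,

$$Q_k(u)=Q_{k+1}(u)+A_{k+1}(u)+(\mathsf Y_k-\mathsf Y_{k+1})^\top H_ku .$$

The last term has mean zero given $\mathsf Y_{k+1}$. The functional $\psi(\nu,\cdot)$ is convex and ignores constants. Jensen's inequality, followed by the tangent inequality at $Q_{k+1}$, gives

$$\mathbb E\,\psi(\nu_{k+1},Q_k)\ge\mathbb E\,\psi(\nu_{k+1},Q_{k+1}+A_{k+1})\ge\mathbb E\psi_{k+1}+\mathbb E(\hat\nu_{k+1}-\nu_{k+1})(A_{k+1}).$$

The last variable equals $\int_0^1\operatorname{Cov}_{\nu_{k+1}^\theta}(A_{k+1},Q_{k+1})\,d\theta$. By (16), its modulus is at most $h^2\tau M_{k+1}^2$. Thus $\mathbb EI_k\le\mathbb E\psi_k-\mathbb E\psi_{k+1}+Ch^2\tau\mathcal K^2$. Summing over $k$ gives the third condition of (17).

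**Case (b).** Apply (a) with $\theta\Gamma_k$ and $\theta h$ in place of $\Gamma_k$ and $h$. Divide by $\theta^2$, let $\theta\downarrow0$, and use Fatou's lemma.

**Case (c).** Let $d_k=\mathbb E[\xi_k(U)\mid\mathcal F_{k+1}]-\mathbb E[\xi_k(U)\mid\mathcal F_k]$ and $I_k=\mathbb E[d_k^2\mid\mathcal F_k]$. Then $I_k\le\nu_k(\xi_k^2)\le h^2M_k^2$. Also

$$B_ke_k=\mathbb E[(O_k-B_k\bar U_k)\,d_k\mid\mathcal F_k],\qquad\operatorname{Cov}(O_k\mid\mathcal F_k)\preceq(1+4\tau M_k)I,$$

which gives the first condition of (17).

Let $\Omega_k$ be the covariance of $\nu_k$, so that $\operatorname{Tr}(S_k^{-1}\Omega_k)\le M_k$. Let $\zeta_k=\bar U_{k+1}-\bar U_k$. Then

$$d_k=\big[\operatorname{Tr}(H_{k+1}\Omega_{k+1})-\operatorname{Tr}(H_k\Omega_k)\big]+\operatorname{Tr}\big((H_k-H_{k+1})\Omega_{k+1}\big)+\zeta_k^\top H_k\zeta_k .$$

Sum over a block $k_0\le k<k_1$ of length at most $1/\tau$. The first term telescopes, and the second is at most $5h\tau M_{k+1}$ in modulus. Both sums have $L_2$ norm $\mathcal O(h\mathcal K)$.

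Within the block $S_{k_0}\preceq e^4S_k$, so the third sum is at most $e^4h\sum\|S_{k_0}^{-1/2}\zeta_k\|^2$ in modulus. For a Hilbert-space-valued martingale, the $L_4$ norm of the square function is at most three times that of the final value (Burkholder, 1988). Hence

$$\Big\|\sum\|S_{k_0}^{-1/2}\zeta_k\|^2\Big\|_{L_2}\le9\,\big\|S_{k_0}^{-1/2}(U-\bar U_{k_0})\big\|_{L_4}^2\le9\,\|\Xi_{k_0}\|_{L_2}\lesssim\mathcal K .$$

The $d_k$ are orthogonal, so $\sum\mathbb EI_k=\mathbb E(\sum d_k)^2\lesssim h^2\mathcal K^2$ on each block. There are $\mathcal O(\Lambda)$ blocks, which completes (17). ∎

*Proof of Theorem 2.* Fix $t$ and apply Lemma 4 to the sequence $(S_{k,t})_k$. Its eigenvalues are

$$\lambda+W_k+W_k\big[(1-tcx_k)^2\epsilon_k(x_k)-2tc+t^2c^2x_k\big].$$

The bracket is $\mathcal O(\tau)$. Its increments are $\mathcal O(\tau^2)$, by Lemma 2(a) and $|x_{k+1}-x_k|\le\tau$. Therefore

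$$\tfrac12\tau W_kI\preceq S_{k,t}-S_{k+1,t}\preceq2\tau W_kI,\qquad S_{k+1,t}\succeq\tfrac12W_kI .$$

This verifies the hypotheses on the covariances. It also gives $B_k^2\succeq\frac12\tau W_kS_{k,t}^{-2}$, and so, for every vector $e$,

$$\frac{\|D_{k,t}\,e\|^2}{\tau W_k}\lesssim\|B_ke\|^2 .\tag{18}$$

For the mismatch, take $t=0$ and $\Gamma_k=J_k\epsilon_k(J_k)$, so that $H_k=\bar S_k^{-1}-S_k^{-1}$. Then $\mathrm{mis}_k=D_{k,0}(\hat\nu_k-\nu_k)(u)$.

For the acceleration, take $\Gamma_k=D_{k,t}$. The matrix $D_{k,t}$ does not depend on $u$, so the first term of (15) vanishes. With $\tilde u=u-\bar U_k$, we have $\tilde u^\top H_k(\mathsf Y_k-u)=Q_k(u)-\frac12\xi_k(u)+\text{const}$. Hence

$$\mathrm{acc}_{k,t}=D_{k,t}\big[\operatorname{Cov}_{\nu_k}(u,Q_k)-\tfrac12\operatorname{Cov}_{\nu_k}(u,\xi_k)\big].$$

Both choices of $\Gamma_k$ satisfy the hypotheses with $h=C\tau$. By (18) and Lemma 4, the sum in (14) is $\mathcal O(\tau^2\mathcal K^2\Lambda)=\mathcal O(\Lambda^3\mathcal K^2/n^2)$. ∎

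### D.3 Non-Zero Score Error

Suppose (7) uses $\hat s_k$ in place of $\nabla\log\rho_{V_k}$. This only shifts the mean of the sampler's step. So (14), and with it Theorems 1 and 2, hold with the additional term

$$\tau\sum_{k<n}W_k\,\mathbb E_{\tilde p_{k,0}}\|\hat s_k-\nabla\log\rho_{V_k}\|^2 .$$

The component covariances of $\tilde p_{k,0}$ are within $\mathcal O(\tau W_k)$ of those of $\rho_{V_k}$ in operator norm. The two laws can nevertheless be nearly singular when $n\ll\sqrt d$, so this term is not controlled by the usual score matching loss.

## E Proof of Theorem 3 (Section 3.3)

For a Gaussian target, (3) is linear and the eigendirections evolve independently. In one dimension,

$$\mathrm{KL}\big(\mathcal N(m,v)\,\|\,\mathcal N(\hat m,\hat v)\big)=\frac12\Big(\frac v{\hat v}-1+\log\frac{\hat v}v\Big)+\frac{(m-\hat m)^2}{2\hat v}.\tag{19}$$

**(i)** Let $b_k=1+V_k$, $a_k=1-c_k/b_k$ and $P_k=\prod_{l=k}^{n-1}a_l$. Each output coordinate has mean $1-P_0$. Write the variance of a coordinate of $Y_k$ as $b_k+e_k$. Then $e_0=-1$ and

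$$e_{k+1}=a_k^2e_k+\frac{c_k^2}{b_k}-2\big(c_k-b_k+b_{k+1}\big).$$

For a VE schedule the last parenthesis is zero. For a VP schedule, $\alpha_t^{-2}=1+V(t)$. Then $c_k=2\sqrt{b_k}(\sqrt{b_k}-\sqrt{b_{k+1}})$, and the parenthesis equals $c_k^2/(4b_k)$. In both cases $e_{k+1}\ge a_k^2e_k+\frac12(1-a_k)^2$, because $b_k\ge1$. By Cauchy-Schwarz,

$$e_n\ge-P_0^2+\frac12\sum_{k<n}(P_{k+1}-P_k)^2\ge-P_0^2+\frac{(1-P_0)^2}{2n}.$$

If $e_n\ge1/(5n)$, the first term of (19) is $\gtrsim n^{-2}$. Otherwise $\hat v<2$, and the last display forces $P_0^2>1/(16n)$. The second term of (19) is then at least $1/(64n)$. Summing over coordinates proves (i).

**(ii)** In an eigendirection with eigenvalue $\lambda+w$, unrolling (7) gives

$$\hat v=\Pi(z_{n-1})^{-2}\Big[V_0\,\Pi(z_0+\tau)^2+\delta\lambda\sum_{k<n}F(z_k)\Big].$$

We have $\Pi(z_{n-1})^{-2}=1+\mathcal O(\eta)$, $w/\lambda\lesssim\eta$, and $V_0\Pi(z_0+\tau)^2\le\lambda F(z_0)\lesssim\lambda\eta$. Lemma 1(b) then gives

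$$\frac{\hat v}{\lambda+w}=\mathcal V(\beta)+\mathcal O(\eta).$$

This ratio is bounded above, so (19) is at least a constant times its squared distance from one. By Lemma 1(c), each coordinate has $\mathrm{KL}+\eta^2\gtrsim\tau^2(\beta-\beta_\star)^2$. Summing over coordinates proves (ii).

**(iii)** The variance recursion is $v\mapsto(1-c_k/(\lambda+V_k))^2v+V_k-V_{k+1}$. So the output variance $\hat v(\lambda)$ is a rational function of degree at most $2n$ that is nonnegative on the real line. The function $\varrho=(\hat v-\lambda)/(\hat v+\lambda)$ has degree at most $2n+1$, and $|\varrho|\ge1$ on the negative axis.

Newman (1964) showed that

$$\int_a^b\log\Big|\frac{\lambda+\xi}{\lambda-\xi}\Big|\frac{d\lambda}\lambda\ge-\frac{\pi^2}2\qquad\text{for all }\xi\in\mathbb C\text{ and }0\le a\le b .$$

Applying this to each zero and pole of $\varrho$ gives

$$\int_1^\kappa\log|\varrho(\lambda)|\frac{d\lambda}\lambda\ge\int_1^\kappa\log\Big|\frac{\varrho(\lambda)}{\varrho(-\lambda)}\Big|\frac{d\lambda}\lambda\ge-(2n+1)\pi^2 .$$

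Thus $|\varrho(\lambda)|\ge\exp(-(2n+1)\pi^2/\log\kappa)$ for some $\lambda\in[1,\kappa]$. KL divergence is at least twice the Bhattacharyya distance, so each coordinate contributes at least $-\frac12\log(1-\varrho^2)\ge\frac12\varrho^2$. This proves (iii). ∎
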